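\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Le}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{When does the GLT symbol describe approximated PDEs/FDEs on moving domains and on domains of infinite measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study the singular values, and in the Hermitian case the eigenvalues, of matrix-sequences produced by uniform grids on domains of possibly infinite measure. We first extend the distribution theorem for generalized approximating classes of sequences (g.a.c.s.) of Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio. The domains of the symbols need not be nested or have a union of finite measure, they may vary with the matrix-size, and the condition on the symbols becomes necessary and sufficient.

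Next, let $\Omega\subset\R^d$ be open, and assume that the volume $V(r)$ of the points at distance greater than $r$ from its complement is finite for all $r>0$. Take as unknowns the nodes at distance greater than the mesh size $h_n$. If $\inf h_{n+1}/h_n>0$, we prove that the generalized locally Toeplitz (GLT) symbols give the distribution exactly when $V(2r)/V(r)\to1$ as $r\to0$. A corresponding criterion holds for moving domains.

If in addition $\Omega$ and the coefficients are semialgebraic, we prove that a limit distribution exists for almost every orientation of the grid, even when the criterion fails. For planar horns of irrational slope and banded Toeplitz matrices we compute all its moments. A horn parallel to the grid shows that exceptional orientations do occur.

\medskip
\noindent\textit{Keywords} Discretization of PDEs and FDEs, Domains of infinite measure, Spectral distribution of matrix-sequences, Approximating class of sequences, GLT theory, Semialgebraic sets.

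\section{Introduction}

A linear scheme for a linear partial or fractional differential equation (PDE/FDE) on $\Omega\subset\R^d$ yields, under mesh refinement, matrices $A_n$ of growing size $d_n$. For many schemes there is a $p\times p$ matrix-valued function $\kappa$, the symbol, such that
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_j(A_n))=\frac1{\mu(D)}\int_D\frac1p\sum_{k=1}^pF(\lambda_k(\kappa(s)))\,ds,\qquad F\in C_c(\R).
\end{equation}
Here $D=\Omega\times[-\pi,\pi]^d$ and $\mu$ is the Lebesgue measure. The GLT theory computes $\kappa$ from the operator and the scheme when $\Omega$ is a cube or a bounded Peano--Jordan measurable set \cite{S03,GS,Bred}. The right-hand side of \eqref{eq:intro} makes sense only if $\mu(\Omega)<\infty$.

Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio \cite{ASST} reached unbounded domains of finite measure, by an exhaustion $\{D_t\}$ of $D$ and their notion of g.a.c.s. In infinite measure they obtained a limit functional $\alpha=\lim_t\alpha_t$, where $\alpha_t$ is the average over $D_t$. That result assumes that the limit exists and that the approximating matrices form an approximating class of sequences (a.c.s.). Discretizations on domains of infinite measure are their first open question, and they suggest that only $\alpha$, and no classical symbol, may be available there. Later Adriani and Schiavoni-Piazza \cite{AS} built a GLT algebra on open sets with $\mu(\Omega)<\infty$ and $\mu(\partial\Omega)=0$. To our knowledge this is the widest class of domains covered so far.

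Infinite measure presents a real obstacle. A fixed bounded subdomain carries a vanishing fraction of the unknowns, so exhaustion by such subdomains gives no g.a.c.s., and it can predict a wrong distribution. The relevant quantity turns out to be the volume $V(r)$ of the set $\Omega_r$ of points at distance greater than $r$ from the complement of $\Omega$. We assume that $V(r)$ is finite for $r>0$, and we place the unknowns at the nodes of a uniform grid of step $h_n$ that lie in $\Omega_{h_n}$. Statements on eigenvalues always concern Hermitian matrices. Our results are the following.

\begin{itemize}
\item Theorem \ref{thm:gacs} extends \cite[Theorems 4.1--4.4]{ASST} to symbols and domains that move with $n$, and gives a converse. In the setting of those theorems, $\alpha$ exists automatically and always has a classical symbol on $(0,1)$.
\item Theorem \ref{thm:crit} characterizes the sequences of domains on which GLT symbols give the distribution. For a fixed domain and $\inf h_{n+1}/h_n>0$, the condition is $V(2r)/V(r)\to1$ (Corollary \ref{cor:slow}). It holds for every open set of finite measure, and also for sets such as $\{|xy|<1\}$.
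\item Theorem \ref{thm:semi} goes past this threshold for semialgebraic domains and coefficients. Under an explicit non-resonance condition, satisfied by almost every rotation of the domain, a limit distribution exists for all mesh sizes $h_n\to0$ and all positions of the grid. When the criterion above fails, the limit differs from the GLT prediction already for the Laplacian.
\end{itemize}
The first result is a soft one, and it serves as a tool for the other two.

Section \ref{sec:prel} recalls distributions and approximating classes and discusses related work. Section \ref{sec:grid} introduces the grids and the matrices. The main results are proved in Section \ref{sec:main} and applied in Section \ref{sec:ex}. Section \ref{sec:end} lists some open questions.

\section{Spectral distributions and approximating classes}\label{sec:prel}

We treat two settings together, denoted by $\star\in\{\sigma,\lambda\}$. For $\star=\sigma$ the matrices are arbitrary, and $\nu_A$ is the uniform probability measure on the list of singular values of $A$. For $\star=\lambda$ all matrices, including the values of the symbols, are Hermitian, and $\nu_A$ is formed with the eigenvalues. The spectral norm is $\|\cdot\|$.

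A \emph{symbol} $(f,D)$ is a measurable matrix-valued function on a subset $D$ of a Euclidean space with $0<\mu(D)<\infty$. Its law is
\[
\nu_{f,D}=\frac1{\mu(D)}\int_D\nu_{f(s)}\,ds .
\]
Every probability measure on $\R$ (on $[0,\infty)$, if $\star=\sigma$) is the law of a scalar symbol on $(0,1)$, namely its quantile function.

Let $\nu,\nu'$ have distribution functions $G,G'$. Their L\'evy distance $\Le(\nu,\nu')$ is the infimum of the $\varepsilon>0$ such that
\[
G(x)\le G'(x+\varepsilon)+\varepsilon,\qquad G'(x)\le G(x+\varepsilon)+\varepsilon\qquad\text{for all }x\in\R .
\]
It is a complete metric and it induces weak convergence \cite[\S9]{GK}.

\begin{defn}
We write $\{A_n\}\approx_\star(f_n,D_n)$ if $\Le(\nu_{A_n},\nu_{f_n,D_n})\to0$. If $(f_n,D_n)=(f,D)$ for all $n$, we write $\{A_n\}\sim_\star(f,D)$. This is the usual notion, as in \eqref{eq:intro}.
\end{defn}

We shall use the method of moments in the following form. If $\nu_n,\nu_n'$ are supported in one compact interval and the differences of their moments tend to $0$, then $\Le(\nu_n,\nu_n')\to0$. If the interval lies in $[0,\infty)$, even moments suffice. Both facts follow by passing to weakly convergent subsequences.

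\begin{defn}[\cite{ASST}]\label{def:gacs}
Let $A_n$ have size $d_n\times d_n'$, and let $B_{n,t}$ have size $d_{n,t}\times d_{n,t}'$, with $d_{n,t}\le d_n$ and $d'_{n,t}\le d'_n$. The family $\{B_{n,t}\}$ is a \emph{g.a.c.s.} for $\{A_n\}$ if, for each $t$ and all large $n$,
\[
A_n=U_{n,t}(B_{n,t}\oplus0)U'_{n,t}+R_{n,t}+Z_{n,t}
\]
with $U_{n,t},U'_{n,t}$ unitary and
\[
\frac{\rank R_{n,t}}{d_n\wedge d_n'}\le c(t),\qquad\|Z_{n,t}\|\le\omega(t),\qquad1-\frac{d_{n,t}\wedge d'_{n,t}}{d_n\wedge d_n'}\le m(t),
\]
where $c(t),\omega(t),m(t)\to0$ as $t\to\infty$. For $\star=\lambda$ one requires $U'_{n,t}=U_{n,t}^*$. If the sizes agree and the unitary factors are identities, the family is an \emph{a.c.s.}
\end{defn}

The result that we extend is the following.

\begin{thm}[{\cite[Theorems 4.3 and 4.4]{ASST}}]\label{thm:old}
Let $\{B_{n,t}\}$ be a g.a.c.s.\ for $\{A_n\}$ with $\{B_{n,t}\}_n\sim_\star(f_t,D_t)$. Assume that $D_t$ increases to a set $D$ of finite measure, and that $f_t$, extended by zero, converges to $f$ in measure on $D$. Then $\{A_n\}\sim_\star(f,D)$.
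\end{thm}

The a.c.s.\ technique is due to Tilli \cite{Ti} and Serra-Capizzano \cite{S01}. The comparison of two moving distributions goes back to the equally distributed sequences studied by Tyrtyshnikov \cite{Ty}. Barbarino \cite{Bsm} studied a.c.s.\ limits through spectral measures and identified symbols with probability measures. Part (b) of Theorem \ref{thm:gacs} is a g.a.c.s.\ form of those ideas.

Szeg\H{o}'s theorem is known to hold along F{\o}lner sequences of index sets \cite{Be}, and the second-moment defect of a compression is the quantity used by Laptev and Safarov \cite{LS}. Both ideas enter Theorem \ref{thm:crit}. What we add there is the exact geometric condition, for variable symbols and without finite measure.

Computing a limit distribution from the frequencies of local patterns is the point of view of local graph limits \cite{BS}. In Theorem \ref{thm:semi} the difficulty is to prove that the frequencies converge. The general lattice point estimate for such sets \cite{BW} does not suffice, because on a horn its error term can be as large as the main term. Finally, non-classical eigenvalue asymptotics in infinite measure are well known for the continuous Dirichlet Laplacian \cite{Ro,Si,vdB}. We do not use those results.

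\section{Grids, Toeplitz matrices and GLT pairs on general domains}\label{sec:grid}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For a nonempty open set $\Omega\subset\R^d$ put
\[
\delta(x)=\inf_{y\notin\Omega}|x-y|_\infty,\qquad\Omega_r=\{\delta>r\},\qquad V(r)=\mu(\Omega_r).
\]
We call $\Omega$ \emph{quasibounded} if $V(r)<\infty$ for all $r>0$. Equivalently, every $\Omega_r$ is bounded: if $\Omega_{2r}$ is unbounded, then $\Omega_r$ contains infinitely many disjoint cubes of side $2r$. In this case $\delta$ is bounded and $1$-Lipschitz for both norms.

Consider a grid with nodes $x_i=s+hi$, $i\in\Z^d$, and cells $x_i+h[-\frac12,\frac12)^d$. Let $N(r)$ be the number of nodes in $\Omega_r$. Since $\delta$ differs on a cell by at most $h/2$ from its value at the node,
\begin{equation}\label{eq:count}
V(r+h/2)\le h^dN(r)\le V(r-h/2),\qquad r>h/2 .
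\end{equation}

From now on $\Omega^{(n)}$ are quasibounded open sets, possibly all equal, with associated functions $\delta_n$ and $V_n$. The mesh sizes $h_n>0$ tend to $0$, the shifts $s_n\in\R^d$ are arbitrary, and $x_i=s_n+h_ni$. We assume $V_n(2h_n)>0$, which is automatic for a fixed domain and large $n$. Put
\[
\Lambda_n=\{i\in\Z^d:\delta_n(x_i)>h_n\},\qquad N_n=\#\Lambda_n,\qquad D_n=\Omega^{(n)}_{2h_n}\times[-\pi,\pi]^d .
\]
Thus $i\in\Lambda_n$ exactly when $x_i+[-h_n,h_n]^d\subset\Omega^{(n)}$, that is, when the domain contains the support of the $Q_1$ basis function at $x_i$. In \cite{ASST} all the nodes of $\Omega$ are used. For general sets some restriction is needed, since an open set of finite measure can contain every node of every grid in the sequence.

Fix $p\ge1$. A \emph{coefficient} is a bounded, uniformly continuous function $a:\R^d\to\C^{p\times p}$. For a coefficient $a$, and for $f\in L^1([-\pi,\pi]^d,\C^{p\times p})$ with Fourier coefficients $\hat f_k$, let
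\[
M_n(a)=\operatorname{diag}_{i\in\Lambda_n}a(x_i),\qquad T_n(f)=[\hat f_{i-j}]_{i,j\in\Lambda_n},\qquad S_n(k)=T_n(\e^{\ii k\cdot\theta}I_p).
\]
A \emph{word} and its symbol are
\begin{equation}\label{eq:word}
W_n=M_n(a_0)S_n(k_1)M_n(a_1)\cdots S_n(k_l)M_n(a_l),\qquad w=a_0\cdots a_l\,\e^{\ii(k_1+\dots+k_l)\cdot\theta}.
\end{equation}
An \emph{elementary pair} is a finite sum of pairs $(\{W_n\},w)$. Elementary pairs are uniformly bounded and closed under sums, products and adjoints.

If $k_1+\dots+k_l\ne0$, then $\tr W_n=0$. Otherwise put
\[
J=\{0,-k_1,-k_1-k_2,\dots,-k_1-\dots-k_l\},\qquad a=\tr(a_0\cdots a_l).
\]
The $i$-th diagonal block of $W_n$ is $a_0(x_i)a_1(x_{i-k_1})a_2(x_{i-k_1-k_2})\cdots$ if $i+J\subset\Lambda_n$, and it is zero otherwise. By uniform continuity,
\begin{equation}\label{eq:trace}
\tr W_n=\sum_{i:\ i+J\subset\Lambda_n}a(x_i)+o(N_n).
\end{equation}

\begin{defn}
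Let $\kappa:\R^d\times[-\pi,\pi]^d\to\C^{p\times p}$ be measurable. We call $(\{A_n\},\kappa)$ a \emph{GLT pair} if there are elementary pairs $(\{B_{n,t}\}_n,\kappa_t)$ such that $\{B_{n,t}\}$ is an a.c.s.\ for $\{A_n\}$ and, for every $\varepsilon>0$,
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\frac{\mu\{s\in D_n:\|\kappa_t(s)-\kappa(s)\|>\varepsilon\}}{\mu(D_n)}=0 .
\]
\end{defn}

For a fixed $\Omega$ of finite measure, the last condition is convergence in measure on $\Omega\times[-\pi,\pi]^d$, as in the classical theory. The next lemma is proved as on a cube \cite{GS}.

\begin{lem}\label{lem:alg}
GLT pairs are closed under linear combinations, adjoints and products. For every $f\in L^1$, $(\{T_n(f)\},f)$ is a GLT pair.
\end{lem}

\begin{proof}
Linear combinations and adjoints are immediate. For products, omit the index $n$ and write
\[
AA'-B_tB_t'=(A-B_t)A'+B_t(A'-B'_t).
\]
Given $\varepsilon>0$, fix $t_0$ such that $c,\omega,c',\omega'\le\varepsilon$ for $t\ge t_0$. The sequences $B_{t_0},B'_{t_0}$ are bounded. Hence there is $K$ such that, for $t\ge t_0$ and large $n$, both $A'$ and $B_t$ have norm at most $K$ up to a correction of rank at most $2\varepsilon pN_n$. So $AA'-B_tB_t'$ has norm at most $K(\omega(t)+\omega'(t))$ up to a correction of rank at most $6\varepsilon pN_n$. As $\varepsilon$ is arbitrary, $\{B_tB'_t\}$ is an a.c.s.\ for $\{AA'\}$. The same argument applies to the symbols, with exceptional subsets of $D_n$ in place of low-rank corrections.

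With $v(\theta)=(\e^{-\ii j\cdot\theta})_{j\in\Lambda_n}$ we have $T_n(g)=(2\pi)^{-d}\int v(\theta)v(\theta)^*\otimes g(\theta)\,d\theta$. Therefore the trace norm of $T_n(g)$ is at most $pN_n(2\pi)^{-d}\int\|g\|$. At most $\varepsilon^{-1}$ times this number of singular values exceed $\varepsilon$. Thus, if trigonometric polynomials $f_t$ tend to $f$ in $L^1$, the elementary sequences $\{T_n(f_t)\}$ form an a.c.s.\ for $\{T_n(f)\}$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the extension of Theorem \ref{thm:old}. In this first statement $(f_n,D_n)$ is an arbitrary sequence of symbols, unrelated to Section \ref{sec:grid}.

\begin{thm}\label{thm:gacs}
Let $\{B_{n,t}\}$ be a g.a.c.s.\ for $\{A_n\}$, and let $\{B_{n,t}\}_n\approx_\star(f_{n,t},D_{n,t})$ for each $t$. Put $\varepsilon_t=\max\{\omega(t),c(t)+m(t)\}$.
\begin{itemize}
\item[(a)] We have $\{A_n\}\approx_\star(f_n,D_n)$ if and only if
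\[
\lim_{t\to\infty}\limsup_{n\to\infty}\Le(\nu_{f_{n,t},D_{n,t}},\nu_{f_n,D_n})=0 .
\]
When the domains lie in one space and the symbols have one size, it is sufficient that, for all $\varepsilon>0$,
\begin{equation}\label{eq:suff}
\lim_{t\to\infty}\limsup_{n\to\infty}\frac{\mu(D_{n,t}\triangle D_n)+\mu\{s\in D_{n,t}\cap D_n:\|f_{n,t}(s)-f_n(s)\|>\varepsilon\}}{\mu(D_n)}=0 .
\end{equation}
\item[(b)] Suppose that $(f_{n,t},D_{n,t})=(f_t,D_t)$ does not depend on $n$. Then there is a probability measure $\nu$ with $\Le(\nu_{f_t,D_t},\nu)\le\varepsilon_t$ for all $t$, and $\{A_n\}\sim_\star(q,(0,1))$, where $q$ is the quantile function of $\nu$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $t$, take $n$ large and put $C=U_{n,t}(B_{n,t}\oplus0)U'_{n,t}$. At most $\rank R_{n,t}$ singular values of $A_n-C$ exceed $\omega(t)$, and this matrix is Hermitian if $\star=\lambda$. By Weyl's inequalities, the distribution functions of $\nu_{A_n}$ and $\nu_C$ satisfy $G(x)\le G'(x+\omega(t))+c(t)$, in both orders. Moreover $\nu_C$ is a convex combination of $\nu_{B_{n,t}}$ and the unit mass at $0$, and the latter has weight at most $m(t)$. Hence $\Le(\nu_{A_n},\nu_{B_{n,t}})\le\varepsilon_t$, and so
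\begin{equation}\label{eq:levy}
\limsup_{n\to\infty}\Le(\nu_{A_n},\nu_{f_{n,t},D_{n,t}})\le\varepsilon_t .
\end{equation}
The equivalence in (a) follows from the triangle inequality.

Suppose that the fraction in \eqref{eq:suff} is at most $\varepsilon$. Let $X=D_{n,t}\cup D_n$, and let $Y\subset D_{n,t}\cap D_n$ be the set where $\|f_{n,t}-f_n\|\le\varepsilon$. The two laws dominate, respectively, the measures
\[
\frac1{\mu(X)}\int_Y\nu_{f_{n,t}(s)}\,ds,\qquad\frac1{\mu(X)}\int_Y\nu_{f_n(s)}\,ds ,
\]
whose common mass is at least $1-\varepsilon$. On $Y$ the ordered eigenvalues, or singular values, of the two symbols differ by at most $\varepsilon$. So the two laws are at L\'evy distance at most $\varepsilon$, which completes (a).

In case (b), \eqref{eq:levy} gives $\limsup_{n,n'}\Le(\nu_{A_n},\nu_{A_{n'}})\le2\varepsilon_t$ for all $t$. By completeness, $\nu_{A_n}$ converges to a probability measure $\nu$. The stated bound is then \eqref{eq:levy}.
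\end{proof}

\begin{rem}
Theorem \ref{thm:old} is the case of \eqref{eq:suff} in which the symbols do not depend on $n$ and $D_t$ increases to a set of finite measure. Part (b) shows that the existence of $\alpha=\lim\alpha_t$, assumed in \cite[Theorems 4.1 and 4.2]{ASST}, is automatic, and that $\alpha(F)=\int_0^1F(q(s))\,ds$. It also gives the g.a.c.s.\ version in infinite measure anticipated in \cite[Remark 4.2]{ASST}.
\end{rem}

\subsection{The domains on which the symbol gives the distribution}

We return to the notation of Section \ref{sec:grid}. Let $e_1,\dots,e_d$ be the canonical basis of $\Z^d$.

\begin{thm}\label{thm:crit}
The following are equivalent.
\begin{itemize}
\item[(i)] $V_n(3h_n)/(h_n^dN_n)\to1$.
\item[(ii)] Every GLT pair satisfies $\{A_n\}\approx_\sigma(\kappa,D_n)$, and also $\{A_n\}\approx_\lambda(\kappa,D_n)$ if $A_n$ and $\kappa$ are Hermitian.
\item[(iii)] $\{T_n(f)\}\sim_\lambda(f,[-\pi,\pi]^d)$ for at least one bounded Hermitian-valued $f$ with $\hat f_{e_j}\ne0$ for $j=1,\dots,d$.
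\end{itemize}
They imply that
\begin{equation}\label{eq:allK}
V_n(Kh_n)/(h_n^dN_n)\to1\qquad\text{for every }K\ge3/2 .
\end{equation}
\end{thm}

\begin{proof}
Write $h=h_n$ and $b_n(k)=\#\{i\in\Lambda_n:i+k\notin\Lambda_n\}$. Then $b_n(-k)=b_n(k)$ and $b_n(k+k')\le b_n(k)+b_n(k')$. So the F{\o}lner condition
\begin{equation}\label{eq:folner}
b_n(e_j)=o(N_n),\qquad j=1,\dots,d,
\end{equation}
implies that, for each finite $J\subset\Z^d$, all but $o(N_n)$ indices $i\in\Lambda_n$ satisfy $i+J\subset\Lambda_n$.

(i)$\Rightarrow$(ii). By \eqref{eq:count}, at least $h^{-d}V_n(3h)$ nodes have $\delta_n>5h/2$. The neighbours of these nodes have indices in $\Lambda_n$, so \eqref{eq:folner} holds. The union of the cells indexed by $\Lambda_n$ has measure $h^dN_n$ and contains $\Omega^{(n)}_{2h}$. By (i), the latter set fills a fraction of it that tends to $1$. Hence \eqref{eq:trace} and uniform continuity give, for every word,
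\[
\frac{\tr W_n}{N_n}-\frac1{\mu(D_n)}\int_{D_n}\tr w\ \longrightarrow\ 0 .
\]
Both terms vanish if $k_1+\dots+k_l\neq0$. By linearity the relation holds for all elementary pairs.

Given an elementary pair $(\{B_n\},\kappa)$, apply it to the powers of $B_n^*B_n$. The method of moments gives $\{B_n\}\approx_\sigma(\kappa,D_n)$. If the pair is Hermitian, the powers of $B_n$ give $\{B_n\}\approx_\lambda(\kappa,D_n)$.

For a general GLT pair apply Theorem \ref{thm:gacs}(a) with $D_{n,t}=D_n$. In the Hermitian case, first replace $B_{n,t}$ and $\kappa_t$ by their Hermitian parts. These are again elementary and approximate the same pair.

(ii)$\Rightarrow$(iii). Take $f=(2d-2\sum_j\cos\theta_j)I_p$.

(iii)$\Rightarrow$(i). We have $\|T_n(f)\|\le\operatorname{ess\,sup}\|f\|$, so the second moments converge to that of $f$. With $\|\cdot\|_F$ the Frobenius norm, Parseval's identity gives
\begin{equation}\label{eq:defect}
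\frac1{(2\pi)^d}\int\tr f^2-\frac{\tr T_n(f)^2}{N_n}=\sum_{k\in\Z^d}\|\hat f_k\|_F^2\,\frac{b_n(k)}{N_n}.
\end{equation}
All terms on the right are nonnegative, so \eqref{eq:folner} holds. Thus, for each integer $K\ge1$, all but $o(N_n)$ indices $i\in\Lambda_n$ satisfy $i+\{-K,\dots,K\}^d\subset\Lambda_n$. For such $i$ the closed cube of radius $(K+1)h$ about $x_i$ lies in $\Omega^{(n)}$, that is, $\delta_n(x_i)>(K+1)h$. By \eqref{eq:count},
\[
(1-o(1))h^dN_n\le V_n((K+\tfrac12)h)\le V_n(\tfrac32h)\le h^dN_n .
\]
Since $V_n$ is monotone, this proves \eqref{eq:allK}, and in particular (i).
\end{proof}

\begin{cor}\label{cor:slow}
Let $\Omega^{(n)}=\Omega$ be a fixed quasibounded open set. If $V$ is slowly varying, that is,
\begin{equation}\label{eq:slow}
\lim_{r\to0}V(2r)/V(r)=1,
\end{equation}
then (i)--(iii) hold for all $h_n\to0$ and all $s_n$. Conversely, if they hold for one sequence of grids with $\inf_nh_{n+1}/h_n>0$, then \eqref{eq:slow} holds.
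\end{cor}

\begin{proof}
By \eqref{eq:count}, $V(3h_n)\le h_n^dN_n\le V(h_n/2)$. So \eqref{eq:slow} implies (i).

Conversely, let $h_{n+1}\ge ch_n$ with $0<c<1$. For small $r$ let $n$ be the first index with $2h_n\le r$. Then $n\to\infty$ as $r\to0$, and $r<2h_{n-1}\le2h_n/c$. By \eqref{eq:allK},
\[
1\ge\frac{V(2r)}{V(r)}\ge\frac{V(4h_n/c)}{V(2h_n)}\longrightarrow1 .\qedhere
\]
\end{proof}

\begin{rem}
If $\mu(\Omega)<\infty$, then $V(r)\to\mu(\Omega)$ and \eqref{eq:slow} holds. We obtain $\{A_n\}\sim_\star(\kappa,\Omega\times[-\pi,\pi]^d)$ on our grids, with no condition on $\partial\Omega$. If $\mu(\Omega)=\infty$ and \eqref{eq:slow} holds, then $\{A_n\}$ has a limit distribution exactly when the laws $\nu_{\kappa,D_n}$ converge, and the two limits agree. So $\alpha$ is a limit of averages of the symbol, as in \cite{ASST}, and the exhaustion that computes it is the one by the sets $\Omega_r$.
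\end{rem}

\subsection{Beyond the threshold: semialgebraic domains}

In this subsection $\Omega$ is a fixed nonempty quasibounded semialgebraic open set. Then $\delta$ is semialgebraic too. A matrix-valued function is semialgebraic if the real and imaginary parts of its entries are. For the basic properties of semialgebraic sets we refer to \cite{vdD}.

We also need a theorem of Comte, Lion and Rolin \cite{CLR}; see \cite[Theorem 1.3]{CM}. Let $g$ be real and semialgebraic on $(0,1)\times\R^d$, with every $g(h,\cdot)$ integrable. Then $I(h)=\int g(h,x)\,dx$ belongs to the algebra generated by the globally subanalytic functions of $h$ and the logarithms of the positive ones.

Near $0$, a globally subanalytic function of one variable is a convergent Puiseux series \cite{vdD86}. So $I$ is a polynomial in $\log h$ whose coefficients are such series. Consequently, either $I$ vanishes near $0$, or $I(h)\sim c\,h^q(\log1/h)^\beta$ with $c\neq0$, $q$ rational and $\beta\ge0$ an integer. Applying this to the nonincreasing function $V$, we find an exponent $\gamma\ge0$ such that
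\begin{equation}\label{eq:reg}
V(r)\sim c\,r^{-\gamma}(\log1/r)^\beta,\qquad\frac{V(Kr)}{V(r)}\to K^{-\gamma}\quad(K>0).
\end{equation}
Thus \eqref{eq:slow} means $\gamma=0$. Moreover, if $I=O(V)$, then $I(h)/V(h)$ converges. We draw two consequences.

First, for a finite set $J\subset\Z^d$ containing $0$, let
\[
E_h(J)=\{x:\delta(x+hm)>h\text{ for all }m\in J\}\subset\Omega_h .
\]
For every bounded semialgebraic scalar function $a$, the limit
\begin{equation}\label{eq:v}
v(J,a)=\lim_{h\to0}\frac1{V(h)}\int_{E_h(J)}a(x)\,dx
\end{equation}
exists.

Second, let $\eta_r$ be the law of $x/|x|$ for $x$ uniformly distributed in $\Omega_r$. Take $J=\{0\}$ and let $a$ range over the polynomials in $x/|x|$. We see that $\eta_r$ converges weakly, as $r\to0$, to a probability measure $\eta$ on the unit sphere.

\begin{defn}
The set $\Omega$ is \emph{non-resonant} if $\eta\{u:k\cdot u=0\}=0$ for all $k\in\Z^d\setminus\{0\}$.
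\end{defn}

\begin{thm}\label{thm:semi}
Let $\Omega$ be a nonempty quasibounded semialgebraic open set. Let $h_n\to0$, and let $s_n$ be arbitrary. In (a) and (b), assume that $\gamma=0$ or that $\Omega$ is non-resonant.
\begin{itemize}
\item[(a)] Suppose that $\{A_n\}$ has an a.c.s.\ made of elementary sequences with semialgebraic coefficients. Then $\{A_n\}$ has a singular value symbol on $(0,1)$, and also a spectral symbol on $(0,1)$ if it is Hermitian. For a word with semialgebraic coefficients and $k_1+\dots+k_l=0$, in the notation of \eqref{eq:trace},
\begin{equation}\label{eq:moments}
\lim_{n\to\infty}\frac{\tr W_n}{N_n}=v(J,a).
\end{equation}
The limit laws of elementary sequences with semialgebraic coefficients, and those of $\{T_n(f)\}$ for $f\in L^1$, do not depend on $h_n$ and $s_n$.
\item[(b)] Let $f$ be bounded and Hermitian-valued, with $\hat f_{e_j}\ne0$ for all $j$. The limit eigenvalue law of $\{T_n(f)\}$ is the law of $f$ if and only if $\gamma=0$.
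\item[(c)] For almost every $Q\in SO(d)$, the set $Q\Omega$ is non-resonant. It has the same exponent $\gamma$ as $\Omega$.
\end{itemize}
\end{thm}

By the proof of Lemma \ref{lem:alg}, part (a) covers all sums of products of matrices $M_n(a)$, with $a$ a semialgebraic coefficient, and $T_n(f)$, with $f\in L^1$.

When $\gamma>0$, a fixed fraction of the nodes lies within a few mesh steps of the boundary. The nodes can then no longer be counted through their cells. We use instead that $\Omega$ is almost invariant in the radial direction far from the origin. This follows from a standard curve selection argument.

\begin{lem}\label{lem:radial}
For every $\varepsilon>0$ there is $R$ such that
\[
|\delta(x+\ell x/|x|)-\delta(x)|\le\varepsilon\ell\qquad\text{for }|x|\ge R,\ \ell\ge0 .
\]
\end{lem}

\begin{proof}
The function $\delta$ is $C^1$ on an open semialgebraic set $O$ whose complement has measure zero, and $|\nabla\delta|\le1$ there. Suppose that the semialgebraic set $\{x\in O:|\nabla\delta(x)\cdot x|\ge\varepsilon|x|\}$ is unbounded. By semialgebraic choice it contains a semialgebraic curve $\xi(t)$, defined and $C^1$ for large $t$, with $|\xi(t)|=t$.

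The derivative of a real semialgebraic function $\varphi(t)$ is eventually monotone. So $\varphi'(t)$ and $\varphi(t)/t$ have the same limit in $[-\infty,\infty]$. Apply this to the components of $\xi$ and to the bounded function $\delta\circ\xi$. We obtain $\xi'-\xi/t\to0$ and $(\delta\circ\xi)'\to0$. Therefore
\[
\nabla\delta(\xi)\cdot\xi/t=(\delta\circ\xi)'-\nabla\delta(\xi)\cdot(\xi'-\xi/t)\longrightarrow0,
\]
a contradiction.

So the radial derivative of $\delta$ has modulus less than $\varepsilon$ on $O\cap\{|x|\ge R\}$, for some $R$. Almost every ray from the origin lies in $O$ up to a null set. Integration gives the claim on those rays, and continuity gives it on all rays.
\end{proof}

\begin{lem}\label{lem:equi}
Assume that $\gamma=0$ or that $\Omega$ is non-resonant. Let $J\subset\Z^d$ be finite with $0\in J$, and let $a:\R^d\to\C$ be bounded and uniformly continuous. Then, as $h\to0$ and uniformly in $s$,
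\[
h^d\sum_{x\in(s+h\Z^d)\cap E_h(J)}a(x)=\int_{E_h(J)}a+o(V(h)).
\]
\end{lem}

\begin{proof}
Let $\gamma=0$, and put $K=2+\max_{m\in J}|m|_\infty$. Both $E_h(J)$ and the union of the cells centred in it lie between $\Omega_{Kh}$ and $\Omega_{h/2}$. Since $V(h/2)-V(Kh)=o(V(h))$, the claim follows from uniform continuity.

Now let $\gamma>0$. Then $V(h)\to\infty$, and $\Omega$ is non-resonant. By linearity we may assume $a\ge0$.

\emph{Step 1: removing the sharp cut-off.} Put $\delta_J(x)=\min_{m\in J}\delta(x+hm)$, so that $E_h(J)=\{\delta_J>h\}$. For $0<\zeta\le1/8$ choose Lipschitz functions with $0\le\psi_-\le\mathbf 1_{(1,\infty)}\le\psi_+\le1$, both equal to $0$ on $(-\infty,1-\zeta]$ and to $1$ on $[1+\zeta,\infty)$.

The functions $\psi_\pm(\delta_J/h)\,a$ enclose $\mathbf 1_{E_h(J)}a$. They differ only where some $x+hm$ lies in $\Omega_{(1-\zeta)h}\setminus\Omega_{(1+\zeta)h}$. By \eqref{eq:reg}, their integrals differ by at most
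\[
\#J\,\|a\|_\infty\big((1-\zeta)^{-\gamma}-(1+\zeta)^{-\gamma}+o(1)\big)V(h).
\]
Since $\zeta$ is arbitrary, it suffices to prove
\begin{equation}\label{eq:smooth}
h^d\sum_{x\in s+h\Z^d}g_h(x)=\int g_h+o(V(h))
\end{equation}
for $g_h=\psi(\delta_J/h)\,a$, where $\psi$ is one of $\psi_\pm$. This function is bounded and vanishes outside the bounded set $\Omega_{7h/8}$. Below, $C$ denotes constants depending only on $\Omega,J,a,\psi$.

\emph{Step 2: Poisson summation.} Let $\phi\ge0$ be smooth, with integral $1$ and support in $[-\vartheta,\vartheta]^d$, where $\vartheta\le1/8$. Put $\phi_h=h^{-d}\phi(\cdot/h)$. Then $|g_h*\phi_h-g_h|\le C\vartheta+o(1)$ uniformly. This difference vanishes outside $\Omega_{3h/4}$, which contains at most $h^{-d}V(h/4)\le Ch^{-d}V(h)$ nodes. Replacing $g_h$ by $g_h*\phi_h$ therefore changes the left side of \eqref{eq:smooth} by at most $(C\vartheta+o(1))V(h)$.

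Poisson's formula gives
\[
h^d\sum_{x\in s+h\Z^d}(g_h*\phi_h)(x)=\sum_{k\in\Z^d}\hat\phi(k)\,\e^{2\pi\ii k\cdot s/h}I_h(k),
\]
where
\[
I_h(k)=\int g_h(x)\e^{-2\pi\ii k\cdot x/h}dx,\qquad\hat\phi(k)=\int\phi(y)\e^{-2\pi\ii k\cdot y}dy .
\]
The term $k=0$ is $\int g_h$. Also $\sum_k|\hat\phi(k)|<\infty$ and $|I_h(k)|\le CV(h)$. By dominated convergence, and since $\vartheta$ is arbitrary, it remains to show that $I_h(k)=o(V(h))$ for each fixed $k\ne0$.

\emph{Step 3: cancellation along rays.} Fix $\tau,\varepsilon\in(0,1)$, and take $R\ge1$ from Lemma \ref{lem:radial}. Write $u=x/|x|$ and $\chi(x)=\e^{-2\pi\ii k\cdot x/h}$. The ball $\{|x|\le R+1\}$ contributes $O(1)=o(V(h))$ to $I_h(k)$. The set $\{|k\cdot u|\le\tau\}$ is closed in the sphere and $\eta_r\to\eta$ weakly. So the corresponding cone contributes at most
\[
C\big(\eta\{|k\cdot u|\le\tau\}+o(1)\big)V(h).
\]

On the remaining set $X=\{|x|>R+1,\ |k\cdot u|>\tau\}$ define
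\[
\Phi(x)=x+\ell u,\qquad\ell=\frac h{2|k\cdot u|}\le\frac h{2\tau}.
\]
This map translates each ray. It sends $X$ injectively into $X$, and $X\setminus\Phi(X)\subset\{|x|\le R+2\}$ for small $h$. Its Jacobian is $\mathcal J=(1+\ell/|x|)^{d-1}$, so $1\le\mathcal J\le1+O(h)$. Finally $\chi\circ\Phi=-\chi$. A change of variables gives
\begin{equation}\label{eq:cancel}
2\int_Xg_h\chi=\int_X\big(g_h-\mathcal J\,g_h\circ\Phi\big)\chi+O(1).
\end{equation}

Let $x\in X$, $m\in J$ and $y=x+hm$. For small $h$ we have $|y|\ge R$ and $y/|y|=u+O(h)$, uniformly in $x$. By Lemma \ref{lem:radial} and the Lipschitz property of $\delta$,
\[
|\delta(y+\ell u)-\delta(y)|\le(\varepsilon+O(h))\,\ell .
\]
Hence $|\delta_J\circ\Phi-\delta_J|/h\le(\varepsilon+O(h))/(2\tau)$ on $X$. As $a$ is uniformly continuous, the integrand on the right of \eqref{eq:cancel} has modulus at most $C\varepsilon/\tau+o(1)$, uniformly on $X$. It vanishes outside $\Omega_{7h/8}\cup\Phi^{-1}(\Omega_{7h/8})$. That set has measure at most $2V(7h/8)$, because $\mathcal J\ge1$. Altogether,
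\[
\limsup_{h\to0}\frac{|I_h(k)|}{V(h)}\le C\Big(\eta\{|k\cdot u|\le\tau\}+\frac\varepsilon\tau\Big).
\]
Let $\varepsilon\to0$ and then $\tau\to0$. The right side tends to $C\eta\{k\cdot u=0\}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
(a) We have $i+J\subset\Lambda_n$ if and only if $x_i\in E_{h_n}(J)$. Lemma \ref{lem:equi} with $J=\{0\}$ and $a=1$ gives $h_n^dN_n\sim V(h_n)$. Now \eqref{eq:moments} follows from \eqref{eq:trace}, the same lemma and \eqref{eq:v}.

Let $\{B_n\}$ be elementary with semialgebraic coefficients. Then the normalized traces of all powers of $B_n^*B_n$ and of $B_n$ converge, to limits independent of $h_n$ and $s_n$. Since $\{B_n\}$ is bounded, its singular values have a limit law, and so do its eigenvalues if it is Hermitian. These laws have symbols on $(0,1)$.

Theorem \ref{thm:gacs}(b) now gives the assertion for $\{A_n\}$. In the Hermitian case we apply it to the Hermitian parts of the approximating sequences. The limit law of $\{T_n(f)\}$ is the limit of those of $\{T_n(f_t)\}$, with $f_t$ as in Lemma \ref{lem:alg}. So it is also independent of the grids.

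(b) By (a) we may take $h_n=1/n$. The claim follows from Theorem \ref{thm:crit}, Corollary \ref{cor:slow} and \eqref{eq:reg}.

(c) A rotation changes $|\cdot|_\infty$ by a factor between $1/\sqrt d$ and $\sqrt d$. Hence
\[
Q(\Omega_{\sqrt d\,r})\subset(Q\Omega)_r\subset Q(\Omega_{r/\sqrt d}).
\]
So $Q\Omega$ is quasibounded, with the same exponent $\gamma$. Let $\eta^Q$ be its limit law of directions. The inclusions and \eqref{eq:reg} give
\[
\int\varphi\,d\eta^Q\le d^{\gamma}\int\varphi(Qu)\,d\eta(u)\qquad\text{for all continuous }\varphi\ge0 .
\]
It is therefore enough to show that, for almost every $Q$, we have $\eta\{u:k\cdot Qu=0\}=0$ for all $k\in\Z^d\setminus\{0\}$. For fixed $k\neq0$ and $u$, the set $\{Q:k\cdot Qu=0\}$ has Haar measure zero. Fubini's theorem and the countability of $\Z^d$ complete the proof.
\end{proof}

\begin{rem}
We have $E_h(\{-1,0,1\}^d)=\Omega_{2h}$. So, under the hypothesis of Theorem \ref{thm:semi}(a), the fraction of unknowns having all their $3^d-1$ neighbours tends to $2^{-\gamma}$. The boundary rows are negligible precisely when $\gamma=0$.
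\end{rem}

\section{Applications and examples}\label{sec:ex}

\subsection{Fractional operators and moving domains}

For $0<\varrho\le1$, the function $f(\theta)=(2d-2\sum_j\cos\theta_j)^\varrho$ generates the scaled finite difference matrices of $(-\Delta)^\varrho$ with zero exterior values. It is strictly decreasing in each $\cos\theta_j$, so $\hat f_{e_j}<0$. Hence each one of these operators has its usual distribution exactly when condition (i) of Theorem \ref{thm:crit} holds.

For instance, let $\Omega^{(n)}$ be bounded, open and convex, and suppose that it contains a cube of radius $r_n$ with $h_n/r_n\to0$. The contraction of ratio $1-4h_n/r_n$ about the centre of the cube maps $\Omega^{(n)}$ into $\Omega^{(n)}_{3h_n}$. Since $h_n^dN_n\le\mu(\Omega^{(n)})$, condition (i) holds. This includes convex truncations of $\R^d$, of half-spaces and of strips that grow at any speed.

\subsection{A horn of infinite measure with a variable coefficient}

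For $\rho>0$ let
\[
H^\rho=\{(x,y):x>0,\ 0<y<1,\ xy^\rho<1\}.
\]
The model domain of \cite{ASST} is $H^{1/2}$. For $r<1/2$ we have $V(r)=\int_{2r}^1(y^{-\rho}-2r)\,dy$. The measure is finite for $\rho<1$. For $\rho=1$ it is infinite and $V(r)\sim\log(1/r)$. For $\rho>1$ we have $V(r)\sim(2r)^{1-\rho}/(\rho-1)$. So \eqref{eq:slow} holds exactly when $\rho\le1$.

Let $K_n$ be the $Q_1$ stiffness matrix of $-\operatorname{div}(a\nabla\,\cdot)$ on $H^1$, where $a>0$ is a scalar coefficient. Put
\[
f_Q(\theta)=(8-2\cos\theta_1-2\cos\theta_2-4\cos\theta_1\cos\theta_2)/3 .
\]
Each row and column of $K_n$ has at most nine nonzero entries, and they equal $a(x_i)(\hat f_Q)_{i-j}+o(1)$ uniformly. Thus $\|K_n-M_n(a)T_n(f_Q)\|\to0$, and Corollary \ref{cor:slow} gives $\{K_n\}\approx_\lambda(af_Q,D_n)$.

Take $a(x,y)=2+\sin\log(1+|x|)$, which has no limit at infinity. For a uniform point of $H^1_r$, the variable $X=x+r$ has density proportional to $\min(1,1/X)-2r$ on $(2r,1/(2r))$. So $\log X$ is uniform on $[0,\log(1/2r)]$, up to an error $o(1)$ in total variation. It follows that
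\[
\{K_n\}\sim_\lambda\big((2+\sin\varphi)f_Q(\theta),\ [0,2\pi]\times[-\pi,\pi]^2\big).
\]

\subsection{Horns of irrational slope}

Let $\rho>1$ be rational, and rotate $H^\rho$ so that its axis has irrational slope. Let $z$ be a unit normal to the axis, and put $|z|_1=|z_1|+|z_2|$. The measure $\eta$ is concentrated at the direction of the axis, so the domain is non-resonant.

A point $x$ belongs to $E_h(J)$ exactly when $x+hP$ lies in the domain, where $P=J+[-1,1]^2$. The width of $P$ in the direction $z$ is $\Delta_J+2|z|_1$, where $\Delta_J$ is the diameter of $\{z\cdot m:m\in J\}$. Let $y$ be the height of the top of $x+hP$ above the straight side of the horn. It ranges over $(h(\Delta_J+2|z|_1),1)$, and for each $y$ the admissible positions along the axis have length $y^{-\rho}+O(h)$. Hence
\[
\mu(E_h(J))=\frac{\big(h(\Delta_J+2|z|_1)\big)^{1-\rho}}{\rho-1}+O(1),\qquad v(J,1)=\Big(1+\frac{\Delta_J}{2|z|_1}\Big)^{1-\rho}.
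\]
Let $f$ be a real trigonometric polynomial. By \eqref{eq:moments}, the limit eigenvalue law $\nu$ of $\{T_n(f)\}$ has the moments
\[
\int\lambda^l\,d\nu(\lambda)=\sum_{k_1+\dots+k_l=0}\hat f_{k_1}\cdots\hat f_{k_l}\Big(1+\frac{\Delta(k_1,\dots,k_l)}{2|z|_1}\Big)^{1-\rho},
\]
where $\Delta(k_1,\dots,k_l)$ is the diameter of $\{z\cdot(k_1+\dots+k_j):1\le j\le l\}$.

Setting $\rho=1$ in this formula returns the moments of $f$. For $\rho>1$ and nonconstant $f$, the second moment is strictly smaller than that of $f$. Yet on every fixed bounded truncation of the horn the limit law is that of $f$. Exhaustion by bounded sets thus predicts a wrong limit.

\subsection{A resonant horn with no distribution}

Let $\rho>1$ be rational, keep the axis of $H^\rho$ horizontal, and take $f=4-2\cos\theta_1-2\cos\theta_2$. Suppose that the rows of the grid lie at heights $(j+\vartheta)h$ above the straight side, with $\vartheta\in(0,1]$ fixed. The unknowns occupy the rows $j\ge1$ with $(j+1+\vartheta)h<1$. These rows start in the same column and have nonincreasing lengths
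\[
L_j=h^{-1-\rho}(j+1+\vartheta)^{-\rho}+O(1).
\]
Therefore $N_n\sim h^{-1-\rho}\sum_{j\ge1}(j+1+\vartheta)^{-\rho}$, $b_n(e_1)\le1/h$ and $b_n(e_2)=L_1$. By \eqref{eq:defect},
\[
\frac{\tr T_n(f)^2}{N_n}\longrightarrow20-2\bigg(\sum_{j\ge0}\Big(1+\frac j{2+\vartheta}\Big)^{-\rho}\bigg)^{-1},
\]
and the limit is strictly increasing in $\vartheta$.

Now take $\Omega=H^\rho+(0,\frac12)$ and the standard grids $n^{-1}\Z^2$. Then $\vartheta=1$ for even $n$ and $\vartheta=\frac12$ for odd $n$. The matrices are uniformly bounded, but their second moments do not converge. So the five-point Laplacian on this semialgebraic domain has no spectral distribution, and non-resonance cannot be dropped from Theorem \ref{thm:semi}(a) when $\gamma>0$.

\section{Conclusions}\label{sec:end}

We extended the g.a.c.s.\ distribution theorem to symbols on moving domains, and used it to study uniform grids on quasibounded open sets. For mesh sizes with $\inf h_{n+1}/h_n>0$, the GLT symbol gives the distribution exactly when $V$ is slowly varying, whether or not the measure is finite. For semialgebraic domains and coefficients past this threshold, a distribution exists for almost every orientation of the grid. It depends on the shape of the domain at infinity, and in a resonant orientation it may fail to exist.

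The following questions remain open.
\begin{enumerate}
\item Which resonant semialgebraic domains admit a limit distribution, and what is the set of limit laws for the others?
\item At what rate does the distribution converge in Theorem \ref{thm:semi}? For horns the answer may depend on the Diophantine properties of the slope.
\item Does Theorem \ref{thm:semi} have an analogue for semialgebraic families of moving domains, or for graded meshes?
\end{enumerate}

\end{document}
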